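# Breakdown point and maximum bias of the MLE in the symmetric log-concave location model

Claude

*Autonomous unpublished manuscript*

**Abstract.** One remote observation can ruin the maximum likelihood estimator (MLE) of a symmetric log-concave density. We ask whether it also ruins the jointly estimated center of symmetry. It does not. The MLE of the center has breakdown point $\varepsilon^*=0.1848\ldots$, and its finite sample breakdown point is exactly $\lceil n\varepsilon^*\rceil/n$ at every sample. We determine its maximum bias under small contamination, up to universal constants, at every symmetric log-concave density. We also show that one gross outlier turns the MLE into a sample median. For Cauchy data, the MLE is a sample median with probability tending to one. In contrast, one outlier can break down the one step estimator based on the partial MLE, even from a robust starting value.

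## 1 Introduction

Let $\mathcal{SLC}_0$ denote the class of upper semicontinuous log-concave densities on $\mathbb R$ that are symmetric about zero. This paper concerns the estimation of $\theta$ in the model
$$
\{g(\cdot-\theta):\ \theta\in\mathbb R,\ g\in\mathcal{SLC}_0\}.\tag{1}
$$

Adaptive estimators of a center of symmetry go back to van Eeden (1970) and Stone (1975). Laha (2021) used log-concavity to reduce their dependence on tuning parameters. She proved that certain truncated one step estimators are adaptive. She also showed that the joint MLE of $(\theta,g)$ exists, and is consistent when the Fisher information is finite. Compton and Valiant (2025) and Wang and Gao (2026) later constructed other estimators that attain the two-point lower bound throughout (1), the former up to logarithmic factors.

Our question is how much contamination the MLE of $\theta$ can tolerate. There are reasons to expect that it tolerates none. Every density in (1) has light tails, and the fitted density tends to zero uniformly when one observation moves to infinity. The model also contains the Gaussian and uniform families, whose MLEs are the mean and the midrange.

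The existing theory does not settle the question. Dümbgen, Samworth and Schuhmacher (2011) and Barber and Samworth (2021) establish continuity of the log-concave projection in the Wasserstein distance, which a single outlier can make arbitrarily large. Laha (2019) uses projection theory to obtain consistency for symmetric distributions outside (1), and this theory needs a finite first moment. Robust adaptive procedures have instead been built from other criteria, such as the Hellinger distance (Beran, 1978) and score matching (Feng, Kao, Xu and Samworth, 2024).

We show that the unmodified MLE of $\theta$ withstands any contamination fraction below $0.1848\ldots$, and no larger fraction. We then find the exact order of its maximum bias at each member of (1), without smoothness assumptions or finite Fisher information. Finally, we identify the MLE under gross outliers and under regularly varying tails with infinite mean. To our knowledge, these are the first results of this kind for the log-concave MLE.

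The proofs use a representation of the profile likelihood through rank dispersions (Jaeckel, 1972). It can be viewed as a quantile form of the entropy duality of Koenker and Mizera (2010), and it rests on the characterization of log-concave projections by Dümbgen et al. (2011). Concave density-quantile functions appear in Bobkov (1996), and they are central to Feng et al. (2024). The breakdown point of a rank estimator with *fixed* scores is classical (Huber, 1981, Section 3.4). The difficulty here is that the contaminated data choose the scores.

### 1.1 Notation and terminology

Let $\mathcal F$ be the class of non-degenerate distribution functions with finite first moment. We write $\mathbb F_n$ for an empirical distribution function, $\delta_x$ for a point mass, and $d_{TV}$ for the total variation distance. A *sample median* is any $\theta$ with $\mathbb F_n(\theta-)\le1/2\le\mathbb F_n(\theta)$. The expression $x\lesssim y$ means $x\le Cy$ for a universal constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

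### 1.2 Problem set up

For $F\in\mathcal F$, define
$$
L(\theta;F)=\max_{g\in\mathcal{SLC}_0}\int\log g(x-\theta)\,dF(x),\qquad \Theta(F)=\operatorname*{argmax}_{\theta\in\mathbb R}L(\theta;F).
$$
The first maximum is attained at a unique density $\widehat g_\theta$, whose distribution function we denote by $\widehat G_\theta$. The set $\Theta(F)$ is non-empty (Laha, 2021, Theorem 3 and its proof). An MLE is any element of $\Theta(\mathbb F_n)$. It will be convenient to minimize
$$
Q(\theta)=Q(\theta;F)=-L(\theta;F)-\log2 .
$$

Section 2 gives the breakdown point, Section 3 the maximum bias, and Section 4 the connection with the median. All proofs are in the appendix.

## 2 Breakdown point

Let $\mathcal H$ be the class of non-decreasing concave functions $h:[0,1]\to[0,\infty)$ with $h(0)=0<h(1)$. A jump at zero is allowed. For $X\sim F$ and $h\in\mathcal H$, put
$$
S_\theta(r)=P(|X-\theta|>r),\qquad D_h(\theta)=\int_0^\infty h(S_\theta(r))\,dr .
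$$
When $F=\mathbb F_n$, the dispersion $D_h(\theta)$ gives weight $h(i/n)-h((i-1)/n)$ to the $i$-th largest absolute residual. Its minimizers are therefore signed rank estimators. For example, $h(u)=u$ gives the median, and $h(u)=1_{[u>0]}$ gives the midrange.

**Lemma 1.** *Let $F\in\mathcal F$ and $\theta\in\mathbb R$. Define $\widehat h_\theta(u)=2\widehat g_\theta(\widehat G_\theta^{-1}(u/2))$ for $u\in(0,1]$, and $\widehat h_\theta(0)=0$. Then $\widehat h_\theta\in\mathcal H$, $D_{\widehat h_\theta}(\theta)=1$, and*
$$
Q(\theta)=\min_{h\in\mathcal H}\Big\{D_h(\theta)-\int_0^1\log h-1\Big\},\tag{2}
$$
*with the minimum attained at $\widehat h_\theta$.*

Thus the MLE is a rank estimator whose scores are selected jointly with $\theta$. The scores may be those of the midrange, so the estimating equation alone gives no robustness. The protection comes from the global comparison in (2).

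### 2.1 Main result

For $\varepsilon\in(0,1/2)$, define
$$
\kappa(\varepsilon)=\min_{\lambda>0}\ e^{\lambda\varepsilon}\,\frac{1-e^{-\lambda}}{\lambda}.\tag{3}
$$
This function increases strictly and continuously from $0$ to $1$. Let $\varepsilon^*$ solve $\kappa(\varepsilon^*)=1/2$. Numerically, $\varepsilon^*=0.1848\ldots$.

**Theorem 1.**

*(A) Suppose $F\in\mathcal F$ gives mass at least $1-\varepsilon$ to $[c-w,c+w]$, where $w\ge0$ and $0<\varepsilon<\varepsilon^*$. Then every $\theta\in\Theta(F)$ satisfies*
$$
|\theta-c|\le\Big(1+\frac{e}{1-2\kappa(\varepsilon)}\Big)w .
$$

*(B) Suppose $F$ has a finite first moment and $\varepsilon^*<\varepsilon<1$. Then*
$$
\inf\Theta\big((1-\varepsilon)F+\varepsilon\delta_M\big)\to\infty\quad\text{as }M\to\infty .
$$

Neither part assumes symmetry or log-concavity of $F$. The case $w=0$ is an exact fit property: a value shared by a fraction of the observations exceeding $1-\varepsilon^*$ is the MLE.

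The finite sample breakdown point (Donoho and Huber, 1983) is the smallest $m/n$ such that the MLE is unbounded over the non-degenerate samples obtained by replacing $m$ observations.

**Corollary 1.** *At every sample of size $n\ge2$, the finite sample breakdown point of the MLE is $\lceil n\varepsilon^*\rceil/n$.*

The constant has a simple origin. Seen from the scale of distant outliers, the data look like $(1-\varepsilon)\delta_0+\varepsilon\delta_1$. The likelihood can fit a truncated Laplace density centered at $0$, which gives $Q=\log\kappa(\varepsilon)$. It can also fit a uniform density centered at $1/2$, which gives $Q=\log(1/2)$. The two fits tie at $\varepsilon^*$. Part (A) shows that no other arrangement of the outliers causes an earlier breakdown.

Laha (2021, Section 3) left open whether the MLE can be non-unique. The competition between these two fits provides examples.

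**Proposition 1.** *For every sufficiently large $n$, some non-degenerate sample of size $n$ has at least two MLEs of $\theta$.*

These samples contain ties, so they do not rule out almost sure uniqueness for continuous data.

## 3 Maximum bias

Let $g_0\in\mathcal{SLC}_0$ have distribution function $G_0$, and let $F_0=G_0(\cdot-\theta_0)$. For $u,\varepsilon\in(0,1]$, define
$$
h_0(u)=2g_0(G_0^{-1}(u/2)),\qquad \Lambda(u)=\frac{h_0(u)}u,
$$
$$
I(\varepsilon)=\int_0^1\min\{\Lambda(u),\Lambda(\varepsilon)\}^2du,\qquad \beta(\varepsilon)=\frac{h_0(\varepsilon)}{I(\varepsilon)} .
$$
Here $\Lambda(u)$ is the hazard rate of $|X-\theta_0|$ at its upper $u$-th quantile. The quantity $I(\varepsilon)$ plays the role of a truncated Fisher information, and it is always finite.

**Theorem 2.** *There are universal constants $\varepsilon_0,c,C>0$ such that the following hold for all $g_0\in\mathcal{SLC}_0$ and $0<\varepsilon\le\varepsilon_0$.*

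*(A) If $F\in\mathcal F$ and $\|F-F_0\|_\infty\le\varepsilon$, then $|\theta-\theta_0|\le C\beta(\varepsilon)$ for every $\theta\in\Theta(F)$.*

*(B) There is an $F\in\mathcal F$ with $d_{TV}(F,F_0)\le\varepsilon$ such that $|\theta-\theta_0|\ge c\beta(\varepsilon)$ for every $\theta\in\Theta(F)$.*

Hence the maximum bias has order $\beta(\varepsilon)$ over both Kolmogorov and total variation neighborhoods. Table 1 lists this order for the families in the simulations of Laha (2021). The symmetrized beta density with parameter $r$ is proportional to $(1-x^2/r)_+^{r/2}$.

**Table 1.** Orders as $\varepsilon\to0$, with constants depending on the density.

| Density | $h_0(\varepsilon)$ | $I(\varepsilon)$ | Maximum bias |
|---|---|---|---|
| Laplace, logistic | $\varepsilon$ | $1$ | $\varepsilon$ |
| Gaussian | $\varepsilon\sqrt{\log(1/\varepsilon)}$ | $1$ | $\varepsilon\sqrt{\log(1/\varepsilon)}$ |
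| Beta, $r>2$ | $\varepsilon^{r/(r+2)}$ | $1$ | $\varepsilon^{r/(r+2)}$ |
| Beta, $r=2$ | $\sqrt\varepsilon$ | $\log(1/\varepsilon)$ | $\sqrt\varepsilon/\log(1/\varepsilon)$ |
| Beta, $r<2$ | $\varepsilon^{r/(r+2)}$ | $\varepsilon^{(r-2)/(r+2)}$ | $\varepsilon^{2/(r+2)}$ |
| Uniform | $1$ | $1/\varepsilon$ | $\varepsilon$ |

Within the beta family, the bias is largest at the boundary between finite and infinite Fisher information.

Since $I(\varepsilon)\ge\max\{h_0(1)^2,h_0(\varepsilon)^2/\varepsilon\}$, we always have
$$
\beta(\varepsilon)\le\sqrt{\varepsilon/I(\varepsilon)}\le\frac{\sqrt\varepsilon}{2g_0(0)}.\tag{4}
$$
The exponent $1/2$ cannot be improved uniformly over the model. Indeed, the truncated Laplace density with $h_0(u)=u+\sqrt\varepsilon$ has $I(\varepsilon)\le6$, so that $\beta(\varepsilon)\ge\sqrt\varepsilon/6$.

The middle term of (4) is an integral version of the dyadic quantile functional of Wang and Gao (2026), which they show to be equivalent to the Hellinger modulus of the location family. The maximum bias can be much smaller than this modulus, as the first two rows of Table 1 show.

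Theorem 2(A) and the Dvoretzky–Kiefer–Wolfowitz inequality $P(\|\mathbb F_n-F_0\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990) immediately give a finite sample bound.

**Corollary 2.** *Suppose an adversary inspects $n$ independent observations from $F_0$ and replaces $m$ of them. Let $\varepsilon_n=m/n+\sqrt{\log(2/\delta)/(2n)}\le\varepsilon_0$. With probability at least $1-\delta$, every MLE computed from the corrupted sample is within $C\beta(\varepsilon_n)$ of $\theta_0$.*

## 4 Gross outliers and heavy tails

When the fitted density degenerates, the MLE of the center can be identified exactly.

**Theorem 3.**

*(A) Let $n\ge6$, and fix $x_1,\dots,x_{n-1}$. If $|x_n|$ is sufficiently large, every MLE is a sample median of $x_1,\dots,x_n$.*

*(B) Let $X_1,X_2,\dots$ be i.i.d., with a continuous positive density near their median. Suppose $E|X_1|=\infty$ and $P(|X_1|>x)$ is regularly varying with index $-\alpha$, where $0<\alpha\le1$. Then, with probability tending to one, every MLE is a sample median.*

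For $n\le5$, the MLE in part (A) diverges by Theorem 1(B). For standard Cauchy errors, part (B) shows that the MLE $\widehat\theta_n$ satisfies
$$
\sqrt n(\widehat\theta_n-\theta_0)\to_d N(0,\pi^2/4).
$$
Its efficiency is thus $8/\pi^2$, although the Cauchy distribution has no log-concave projection.

The one step estimator behaves differently. For a preliminary value $\bar\theta$, let $\psi=\log\widehat g_{\bar\theta}$. The one step estimator of Laha (2021) based on this partial MLE is
$$
\widetilde\theta=\bar\theta-\frac{\sum_i\psi'(x_i-\bar\theta)}{\sum_i\psi'(x_i-\bar\theta)^2}.
$$
Here $\psi'$ is the right derivative, except that we use the left derivative at the right endpoint of the support. The truncated version keeps only the terms with $|x_i-\bar\theta|\le\widehat G_{\bar\theta}^{-1}(1-\eta)$, where $0<\eta<1/2$.

**Proposition 2.** *In the set up of Theorem 3(A), suppose $\bar\theta$ does not depend on $x_n$ once $x_n$ is large. Suppose the numbers $|x_i-\bar\theta|$ are distinct and $|\sum_{i<n}\operatorname{sign}(x_i-\bar\theta)|\ge3$. Then both versions satisfy $|\widetilde\theta|\to\infty$ as $x_n\to\infty$.*

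A trimmed mean, for instance, does not depend on $x_n$ once $x_n$ is large. The sign condition excludes only starting values within a few order statistics of the median.

## 5 Discussion

The two components of the MLE react very differently to outliers: one observation destroys the density estimate, while the center withstands about $18\%$ contamination. This gives a reason to maximize the likelihood fully instead of taking one step. The robustness has a limit, however. By Theorem 3(A), one gross outlier removes all adaptation to the shape of $g_0$.

We have not optimized the constants in Theorem 2, and its lower bound moves mass instead of only adding it. Our results neither use nor prove the conjecture of Laha (2021) that the MLE is efficient for uncontaminated data. We also do not know the breakdown point of the centrally symmetric log-concave MLE in higher dimensions.

## References

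- Barber, R. F. and Samworth, R. J. (2021). Local continuity of log-concave projection, with applications to estimation under model misspecification. *Bernoulli* 27.
- Beran, R. (1978). An efficient and robust adaptive estimator of location. *Ann. Statist.* 6.
- Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* 24.
- Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
- Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*. Wadsworth.
- Doss, C. R. and Wellner, J. A. (2019). Univariate log-concave density estimation with symmetry or modal constraints. *Electron. J. Stat.* 13.
- Dümbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* 39.
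- Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.
- Huber, P. J. (1981). *Robust Statistics*. Wiley.
- Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.* 43.
- Koenker, R. and Mizera, I. (2010). Quasi-concave density estimation. *Ann. Statist.* 38.
- Laha, N. (2019). Location estimation for symmetric log-concave densities. arXiv:1911.06225.
- Laha, N. (2021). Adaptive estimation in symmetric location model under log-concavity constraint. arXiv:2105.04287.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* 2.
- Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3.
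- van Eeden, C. (1970). Efficiency-robust estimation of location. *Ann. Math. Statist.* 41.
- Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

# Appendix

Appendix A proves Lemma 1. Appendices B, C and D prove the remaining results of Sections 2, 3 and 4, respectively. We use two known facts about log-concave projections.

**Fact 1** (Dümbgen et al., 2011, Theorems 2.2 and 2.15). *For $F\in\mathcal F$, the integral $\int\log f\,dF$ has a unique maximizer among upper semicontinuous log-concave densities. Its support has the same interior as the convex hull of the support of $F$. The maximum is finite, and it is continuous on $\mathcal F$ in the Wasserstein distance.*

Apply Fact 1 to the symmetrized distribution of $X-\theta$. By uniqueness the maximizer is symmetric, so it equals $\widehat g_\theta$. In particular, $Q(\theta;F)$ is jointly continuous.

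**Fact 2** (Doss and Wellner, 2019, Theorem 2.1). *If $F=\mathbb F_n$, then $\log\widehat g_\theta$ is piecewise linear, with knots among $0$ and the points $\pm|x_i-\theta|$.*

We also need some elementary properties of $D_h$. Each $h\in\mathcal H$ has the representation
$$
h(u)=h(0+)1_{[u>0]}+\int_{(0,1]}\min(u,t)\,\mu_h(dt),
$$
where $\mu_h((u,1])=h'(u+)$ for $0<u<1$. Let $q_\theta(u)=\inf\{r\ge0:S_\theta(r)\le u\}$. For $t\in(0,1]$, define
$$
A_t(\theta)=\int_0^\infty\min\{S_\theta(r),t\}\,dr=\int_0^tq_\theta=\min_{r\ge0}\big\{tr+E(|X-\theta|-r)_+\big\}.\tag{5}
$$
The last expression is that of Rockafellar and Uryasev (2000). Its minimizers are the $r$ with $P(|X-\theta|>r)\le t\le P(|X-\theta|\ge r)$.

Let $b(\theta)=\operatorname{ess\,sup}|X-\theta|=\lim_{t\downarrow0}A_t(\theta)/t$. With the convention $0\cdot\infty=0$,
$$
D_h(\theta)=h(0+)\,b(\theta)+\int A_t(\theta)\,\mu_h(dt).\tag{6}
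$$
Each quantile $q_\theta(u)$ is $1$-Lipschitz in $\theta$. Hence $A_t$ is $t$-Lipschitz, $A_1-A_t$ is $(1-t)$-Lipschitz, and $D_h$ is $h(1)$-Lipschitz whenever it is finite.

## A Proof of Lemma 1

Put $R=|X-\theta|$ and $b=b(\theta)$. Let $Z$ have density $p=2\widehat g_\theta=e^{-\varphi}$ on $[0,b]$, and survival function $S^*$. Then $\widehat h_\theta(S^*(x))=p(x)$ for $0\le x<b$. Since $\varphi$ is convex and non-decreasing, there is a measure $\nu$ on $[0,b)$ with
$$
\varphi(x)=\varphi(0)+\int(x-r)_+\,\nu(dr).
$$

Perturb $\varphi$ to $\varphi+a(\cdot-r)_+$ with $a\downarrow0$, and to $(1+a)\varphi$ with $a\to0$, renormalizing each time. Optimality gives
$$
E(Z-r)_+\le E(R-r)_+\quad(r\ge0),\qquad E\varphi(Z)=E\varphi(R).\tag{7}
$$
The continuous non-negative function $E(R-r)_+-E(Z-r)_+$ therefore vanishes on the support of $\nu$. Taking one-sided derivatives there, we obtain
$$
E(Z-r)_+=E(R-r)_+,\qquad P(R>r)\le S^*(r)\le P(R\ge r)\qquad(r\in\operatorname{supp}\nu).\tag{8}
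$$

By Fubini's theorem,
$$
p(x)=p(b-)+\int_x^b\varphi'p=p(b-)+\int\min\{S^*(x),S^*(r)\}\,\nu(dr).
$$
Thus $\widehat h_\theta\in\mathcal H$, and $\mu_{\widehat h_\theta}$ is the image of $\nu$ under $S^*$.

By (7), replacing $R$ with $Z$ cannot increase (5). By (8), it leaves (5) unchanged when $t=S^*(r)$ with $r\in\operatorname{supp}\nu$. Also, $R$ and $Z$ have the same essential supremum. Hence (6) gives
$$
D_h(\theta)\ge\int_0^bh(S^*(r))\,dr=\int_0^1\frac h{\widehat h_\theta}\ge1+\int_0^1\log\frac h{\widehat h_\theta},
$$
with equality throughout when $h=\widehat h_\theta$. Finally,
$$
Q(\theta)=E\varphi(R)=E\varphi(Z)=-\int_0^1\log\widehat h_\theta .\qquad\square
$$

We will repeatedly use the following consequence. If $\theta\in\Theta(F)$ and $\widehat h=\widehat h_\theta$, then
$$
D_{\widehat h}(\theta)-\int_0^1\log\widehat h\le D_h(\theta')-\int_0^1\log h\qquad\text{for all }\theta'\in\mathbb R,\ h\in\mathcal H.\tag{9}
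$$

## B Proof of Theorem 1

The density proportional to $e^{-\lambda x}$ on $[0,1]$ has mean
$$
\tau(\lambda)=\frac1\lambda-\frac1{e^\lambda-1},
$$
which decreases from $\tau(0)=1/2$ to $0$. The minimizer in (3) solves $\tau(\lambda)=\varepsilon$. For this $\lambda$, the value of the density at its upper $u$-th quantile is
$$
\ell(u)=1+\lambda(u-\varepsilon)>0 .
$$
Write $\kappa=\kappa(\varepsilon)$. Computing the length of the support, the mean and the entropy of this density gives
$$
\int_0^1\frac{du}{\ell(u)}=1,\qquad\int_0^1\frac{u\,du}{\ell(u)}=\varepsilon,\qquad\int_0^1\log(\kappa\ell)=0.\tag{10}
$$

**First step: competing scores for part (A).** By translation and reflection, we may assume $c=0$ and $\theta>w$. Put $\widehat h=\widehat h_\theta$ and $\gamma=\widehat h(1)$. We construct $h\in\mathcal H$ with four properties:

1. $h\le\widehat h$ on $[0,\varepsilon]$.
2. $h(\varepsilon)\le\kappa\gamma$ and $h(1)\le e\gamma$.
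3. $\int_0^1\log(h/\widehat h)\ge0$.
4. The map $v\mapsto h(v)-\widehat h(1-\varepsilon+v)$ is non-decreasing on $[0,\varepsilon]$.

If $\widehat h(\varepsilon)\le\kappa\gamma$, take $h=\widehat h$. Property 4 then follows from concavity, and the others are immediate.

Otherwise, put
$$
h=\min(\widehat h,\gamma\kappa\ell)\ \text{ on }[0,\varepsilon],\qquad h=\gamma\kappa\ell\ \text{ on }[\varepsilon,1].
$$
Since $\widehat h(\varepsilon)>\gamma\kappa\ell(\varepsilon)$, the function $h$ is affine near $\varepsilon$. Hence $h\in\mathcal H$, and property 1 holds.

The inequality $\ell(u)\ge u\ell(1)$ and (10) give $\kappa\ell(1)\le e$, which proves property 2.

We have $\widehat h\le\gamma$ everywhere and $\kappa\ell<1$ on $[0,\varepsilon]$. Therefore $h/\widehat h\ge\kappa\ell$ on $(0,1]$, and (10) proves property 3.

Jensen's inequality and (10) give $\kappa\ell(1/2)\ge1$. Because $\kappa<1/2$, this implies $\kappa\lambda\ge1/(1-2\varepsilon)$. The slope of $h$ is thus at least $\gamma/(1-2\varepsilon)$ everywhere, whereas the slope of $\widehat h$ on $[1-\varepsilon,1]$ is at most $\gamma/(1-\varepsilon)$. This proves property 4.

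**Second step: proof of part (A).** Split the distribution of $X$ as $P_1+P_2$, where $P_1$ has mass $1-\varepsilon$ and is carried by $[-w,w]$. Put $v(r)=P_2(\{x:|x-\theta|>r\})\le\varepsilon$.

We have $S_\theta(r)\ge v(r)$ for all $r$, and $S_\theta(r)=1-\varepsilon+v(r)$ for $r<\theta-w$. Also, $S_0(r)\le\varepsilon$ for $r\ge w$, and $S_0(\theta+r)\le v(r)$ for $r\ge0$. Consequently,
$$
D_h(0)\le wh(1)+(\theta-w)h(\varepsilon)+\int_0^\infty h(v(r))\,dr,
$$
$$
D_{\widehat h}(\theta)\ge\int_0^{\theta-w}\widehat h(1-\varepsilon+v(r))\,dr+\int_{\theta-w}^\infty\widehat h(v(r))\,dr .
$$
Property 3 and (9) give $D_{\widehat h}(\theta)\le D_h(0)$. Properties 1, 4 and 2 now yield
$$
0\le wh(1)+(\theta-w)\{2h(\varepsilon)-\gamma\}\le\gamma\{ew-(1-2\kappa)(\theta-w)\},
$$
which is part (A).

**Third step: proof of part (B).** Suppose a distribution gives mass at least $\varepsilon\in(0,1/2)$ to the point $M$. By Jensen's inequality and (10),
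$$
D_h(\theta)\ge|M-\theta|\,h(\varepsilon)\ge\int_0^1\frac{|M-\theta|h}{\ell}\ge1+\log(\kappa|M-\theta|)+\int_0^1\log h .
$$
Hence
$$
Q(\theta)\ge\log\{\kappa(\varepsilon)|M-\theta|\}.\tag{11}
$$

For the mixture in part (B), apply (11) with some $\varepsilon'\in(\varepsilon^*,1/2)$ not exceeding $\varepsilon$. Choose $t\in(0,1)$ with $e^t<2\kappa(\varepsilon')$. Taking $h(u)=\min(u,t)/A_t(M/2)$ in (2), and $r=M/2$ in (5), gives
$$
Q(M/2)\le t+\log\frac{A_t(M/2)}t\le t+\log\Big(\frac M2+\frac1t\int|x|\,dF(x)\Big).
$$
Every minimizer of $Q$ therefore satisfies $|M-\theta|\le Me^t/(2\kappa(\varepsilon'))+O(1)$. The coefficient of $M$ is less than one, which proves part (B). $\square$

### B.1 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* By Theorem 1, it suffices to show that $\varepsilon^*$ is irrational. We have $e^\lambda=\ell(1)/\ell(0)$ and $\kappa=e^{\lambda\varepsilon}/\ell(1)$. At $\varepsilon=\varepsilon^*$, these give
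$$
\{1+\lambda(1-\varepsilon)\}^{1-\varepsilon}(1-\lambda\varepsilon)^\varepsilon=2 .
$$
If $\varepsilon^*$ were rational, then $\lambda>0$ would be algebraic, and so would $e^\lambda=\ell(1)/\ell(0)$. This contradicts the Hermite–Lindemann theorem. $\square$

*Proof of Proposition 1.* First consider $(1-\varepsilon)\delta_0+\varepsilon\delta_1$ with $\varepsilon<1/2$. For $\theta\in[0,1/2]$,
$$
D_h(\theta)=\theta h(1)+(1-2\theta)h(\varepsilon).
$$
The criterion in (2) is affine in $\theta$, so $Q$ is concave on this interval. By (11) and the choice $h=\ell$, we have $Q(0)=\log\kappa(\varepsilon)$. Also, $Q(1/2)=-\log2$, attained only at $h=2\cdot1_{[u>0]}$. This $h$ is not optimal at $\theta=0$. At $\varepsilon=\varepsilon^*$, it follows that $Q(1/4)>Q(0)=Q(1/2)$.

Now let $m=\lceil n\varepsilon^*\rceil$. Consider the sample consisting of $n-m$ zeros, $m-1$ ones, and a point $y\in[0,1]$. It has an MLE in $[0,1]$, since projecting $\theta$ onto $[0,1]$ increases no residual. By Fact 1, for large $n$ the point $1/4$ is not an MLE for any $y$.

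At $y=0$, the MLE is $0$ by Theorem 1(A). At $y=1$, concavity and $Q(0)>Q(1/2)$ exclude $[0,1/2)$. The sets of $y$ admitting an MLE in $[0,1/4]$ and in $[1/4,1]$ are thus non-empty. They are closed by Fact 1, and they cover $[0,1]$. Hence they intersect. $\square$

## C Proof of Theorem 2

Assume $\theta_0=0$. Lemma 1 applied to $G_0$ shows that $h_0\in\mathcal H$. For $a>0$, define
$$
k_a(u)=\min\{h_0(u),au\}.
$$
For Lipschitz $h,k\in\mathcal H$, put
$$
\langle h,k\rangle=\int_0^1h'k'=\int k\,d\mu_h .
$$
This form is symmetric, and it is non-decreasing in each argument for the pointwise order. Concavity and Hardy's inequality give
$$
\langle k_a,k_a\rangle\le\int_0^1\min(\Lambda,a)^2\le4\langle k_a,k_a\rangle.\tag{12}
$$

Let $K\ge32$ be a universal constant, to be chosen in Lemma 3. Let $s\in[K\varepsilon,2K\varepsilon)$ be a power of $1/2$, and take $\varepsilon_0$ small enough that $s\le1/2$. For $\theta\in\Theta(F)$, write
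$$
\widehat h=\widehat h_\theta,\qquad\lambda=\widehat h(s)/s,\qquad\widetilde h(u)=\min\{\widehat h(u),\lambda u\}.
$$
Thus $\widetilde h(u)=\lambda u$ on $[0,s]$, and $\widetilde h=\widehat h$ on $[s,1]$. The measure $\mu_{\widetilde h}$ is carried by $[s,1]$ and has mass $\lambda$.

The next two lemmas are proved in Appendix C.1. Both assume $F\in\mathcal F$ and $\|F-G_0\|_\infty\le\varepsilon$.

**Lemma 2.** *For $8\varepsilon\le t\le1$ and $x\in\mathbb R$,*
$$
A_t(x)-A_t(0)\ge|x|\Big\{\tfrac18\min(|x|h_0(t),t)-2\varepsilon\Big\}.
$$

**Lemma 3.** *If $K$ is sufficiently large, then $\widetilde h\asymp k_\lambda$ on $[s,1]$. In particular, $\lambda\lesssim\Lambda(s)$, and $\widetilde h\gtrsim k_\lambda$ on $[0,1]$.*

Lemma 3 says that, above level $s$ and up to constants, contamination can only cap the fitted hazard rate.

We also record an inequality used in both the main proof and Lemma 3. We have $\widetilde h\le\widehat h$ and $\int_0^1\log(\widehat h/\widetilde h)\le\int_0^s\log(s/u)\,du=s$. Put $T=D_{\widetilde h}(\theta)-D_{\widetilde h}(0)$. Then (9) implies, for every Lipschitz $k\in\mathcal H$,
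$$
T+\Big\{D_{\widetilde h}(0)-D_k(0)-\int_0^1\log(\widetilde h/k)\Big\}\le s.\tag{13}
$$

**First step: a preliminary bound for part (A).** By reflection, assume $\theta>0$. Taking $k=\widetilde h$ in (13) gives $T\le s$.

If $\theta\Lambda(s)\ge1$, Lemma 2 gives $T\ge\lambda\theta s/16$, so $\lambda\theta\le16$. Otherwise, Lemma 3 gives $\lambda\theta\le\lambda/\Lambda(s)\lesssim1$. In either case, $\lambda\lesssim1/\theta$.

**Second step: proof of part (A).** The measures $\mu_{\widehat h}$ and $\mu_{\widetilde h}$ agree on $(s,1]$. After this common part is removed, the remaining parts of $\widehat h$ and $\widetilde h$ are each bounded by $\lambda s$. Hence $D_{\widetilde h}-D_{\widehat h}$ is $2\lambda s$-Lipschitz. Since $D_{\widehat h}(\theta)\le D_{\widehat h}(0)$ by (9), we obtain $T\le2\lambda s\theta$.

On the other hand, $\min(\theta h_0(t),t)=\theta k_{1/\theta}(t)$, so Lemma 2 gives
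$$
T\ge\theta\Big\{\tfrac\theta8\langle k_{1/\theta},\widetilde h\rangle-2\varepsilon\lambda\Big\}.
$$
Together with Lemma 3, these bounds yield $\theta\langle k_{1/\theta},k_\lambda\rangle\lesssim\lambda s$.

If $\lambda\lesssim a$, then $k_\lambda/\lambda\gtrsim k_a/a$. The first step and Lemma 3 therefore imply
$$
\theta\langle k_{1/\theta},k_a\rangle\lesssim as\qquad\text{for }a=1/\theta\text{ and for }a=\Lambda(s).\tag{14}
$$

Taking $a=1/\theta$ and using (12), we find $\int_0^1\min(\theta\Lambda,1)^2\lesssim s$. If $\theta\Lambda(s)\ge1$, the integrand equals one for $u\le\min\{1,\theta\Lambda(s)s\}$, because $\Lambda$ is non-increasing and $h_0$ is non-decreasing. For small enough $\varepsilon_0$, it follows that $\theta\Lambda(s)\lesssim1$.

Hence $k_{1/\theta}\gtrsim k_{\Lambda(s)}$. Taking $a=\Lambda(s)$ in (14), and using (12) again, gives $\theta I(s)\lesssim h_0(s)$. Finally, $h_0(s)\le2Kh_0(\varepsilon)$ and $I(s)\ge I(\varepsilon)/(2K)^2$. Thus $\theta\lesssim\beta(\varepsilon)$.

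**Third step: a contamination for part (B).** Let $r_0=G_0^{-1}(1-\varepsilon/2)$. Obtain $F$ from $G_0$ by reflecting the mass on $(-\infty,-r_0)$ to $(r_0,\infty)$. Then $d_{TV}(F,G_0)=\varepsilon/2$. The distribution of $|X|$ is unchanged, so $h_0$ attains the minimum in (2) at $\theta=0$.

Let $0<x\le\beta(\varepsilon)/16$. Since $I(\varepsilon)\ge h_0(\varepsilon)^2/\varepsilon$, we have $xh_0(\varepsilon)\le\varepsilon/16$. In particular, $x\le1/(16h_0(1))\le r_0$.

Fix $t\in(0,1]$, and let $r$ minimize (5) at $x$. Put $v=1-G_0(r-x)$ and $v'=1-G_0(r+x)$. The masses of $F$ below $x-r$ and above $x+r$ are
$$
a=(v-\varepsilon/2)_+,\qquad a'=v'+\min(v',\varepsilon/2).
$$
They satisfy $a+a'=t$. Comparing with the expression in (5) for this fixed $r$ shows that $A_t'(x)\le a-a'$ wherever the derivative exists.

If $a=0$, then $a-a'=-t$. If $a>0$, then $r-x<r_0$, so $v'\ge\varepsilon/2-xh_0(\varepsilon)\ge\varepsilon/4$. In this case $a'\ge v'+\varepsilon/4\ge\varepsilon/2$, and hence $\varepsilon/2<v\le t$. Moreover,
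$$
v-v'\le xh_0(\min(2v,1))\le2xh_0(t).
$$
Both cases therefore give
$$
A_t'(x)\le-\tfrac34\min(t,\varepsilon)+2xh_0(t)1_{[t>\varepsilon/2]} .
$$

Integrate this bound in $x$ and use (6). If $h_0(0+)>0$, the term $b(x)$ is covered by dividing by $t$ and letting $t\downarrow0$. We obtain
$$
Q(x)-Q(0)\le D_{h_0}(x)-D_{h_0}(0)\le-\tfrac34xh_0(\varepsilon)+x^2\int_{(\varepsilon/2,1]}h_0\,d\mu_{h_0}.
$$
The functions $h_0$ and $k_{\Lambda(\varepsilon/2)}$ agree on $[\varepsilon/2,1]$. By (12), the last integral is thus at most $I(\varepsilon/2)\le4I(\varepsilon)$. The choice $x=\beta(\varepsilon)/16$ gives
$$
Q(0)-\min Q\ge\beta(\varepsilon)h_0(\varepsilon)/32.\tag{15}
$$

**Fourth step: proof of part (B).** Let $\theta\in\Theta(F)$. Lemma 2 and the Lipschitz property of $A_t$ give $A_t(0)-A_t(\theta)\le|\theta|\min(t,8\varepsilon)$ for all $t$. By (2), (6) and Lemma 3,
$$
Q(0)-Q(\theta)\le D_{\widehat h}(0)-D_{\widehat h}(\theta)\le|\theta|\widehat h(s)\lesssim|\theta|h_0(\varepsilon).
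$$
Comparison with (15) shows that $|\theta|\gtrsim\beta(\varepsilon)$. $\square$

### C.1 Auxiliary lemmas for Theorem 2

*Proof of Lemma 2.* By reflection, consider $x>0$. Let $r$ minimize (5) at $x$. Put $v=1-G_0(r-x)$ and $v'=1-G_0(r+x)$. The characterization of $r$ gives $|v+v'-t|\le2\varepsilon$. Comparing left derivatives in (5), we find that, wherever $A_t$ is differentiable,
$$
A_t'(x)\ge P(X<x-r)-P(X\ge x+r)\ge v-v'-2\varepsilon .
$$
If $v'\le t/4$, then $v-v'\ge t/2-2\varepsilon\ge t/4$. Otherwise, symmetry and unimodality of $g_0$ give
$$
v-v'\ge2xg_0(r+x)=xh_0(2v')\ge xh_0(t)/2 .
$$
Thus $A_t'(x)\ge\frac14\min(xh_0(t),t)-2\varepsilon$ for almost every $x>0$. The minimum is concave in $x$ and vanishes at zero, so integration proves the lemma. $\square$

*Proof of Lemma 3.* Write $k=k_\lambda$, $w=\widetilde h-k$ and $\rho=\widetilde h/k$. Define
$$
\chi(z)=z-1-\log z,\qquad y=\frac1s\int_s^1\chi(\rho)<\infty .
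$$
We will show that $y\lesssim1$. The implied constants do not depend on $K$ until $K$ is chosen at the end.

Partition $[s,1]$ into the blocks $B_j=[u_j,2u_j]$, where $u_j=2^js$. Both $\widetilde h$ and $k$ belong to $\mathcal H$, so any two values of $\rho$ on one block differ by at most a factor of two. Since $z\le2+2\chi(z)$,
$$
\rho(u_j)\le4+4y\quad\text{for every }j.\tag{16}
$$

*The term $T$ in (13).* Lemma 2 gives
$$
T\ge\lambda|\theta|\Big\{\tfrac18\min(|\theta|h_0(s),s)-2\varepsilon\Big\}.
$$
The right side can be negative only if $|\theta|<16\varepsilon/h_0(s)$. Since $\lambda s/h_0(s)\le\rho(s)$ and $s\ge32\varepsilon$, it follows that
$$
T\ge-32\varepsilon^2\lambda/h_0(s)\ge-\varepsilon\rho(s).\tag{17}
$$

*The remaining term in (13).* Let $q$ and $q^\circ$ be the upper quantile functions of $|X|$ under $F$ and $G_0$. The corresponding survival functions differ by at most $2\varepsilon$, and $(q^\circ)'=-1/h_0$. Hence
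$$
|q-q^\circ|\le4\varepsilon/h_0\quad\text{on }[s,1].
$$
On $[0,s]$, the function $w(u)=u(\lambda-\Lambda(u))_+$ is non-decreasing, so $\int_0^sqw'\ge q(s)w(s)$. Put $V=\int_s^1|w'|/k$. Integration by parts and $k\le h_0$ now give
$$
D_{\widetilde h}(0)-D_k(0)=\int_0^1qw'\ge\int_s^1\frac w{h_0}-4\varepsilon\{\rho(s)+V\}.
$$

Wherever $k(u)<h_0(u)$, we have $k(u)=\lambda u$ and $w(u)\le0$. Thus $w/h_0\ge w/k=\rho-1$ on $[s,1]$. On $(0,s]$, the ratio $\rho=\max(1,\lambda/\Lambda)$ is at most $\rho(s)$. Substituting these bounds and (17) into (13) yields
$$
1\ge y-\log\rho(s)-\frac{5\rho(s)+4V}K.\tag{18}
$$

*A bound on $V$.* On an interval $J$ of length $d$,
$$
\int_J|w'|\le d\operatorname{osc}_J(w')+\frac4d\int_J|w|,\tag{19}
$$
where $\operatorname{osc}$ denotes the essential oscillation. Indeed, suppose the essential supremum of $|w'|$ exceeds its oscillation by $a>0$. Then $w'$ has constant sign and $|w'|\ge a$ on $J$, which forces $\int_J|w|\ge ad^2/4$.

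Divide $B_j$ into $N_j=\lceil(4/3)^j\rceil$ equal intervals. The derivatives of $\widetilde h$ and $k$ are non-negative and non-increasing. The oscillations of $w'$ over these intervals therefore sum to at most $\{\widetilde h(u_j)+k(u_j)\}/u_j$. Since $k(u_j)\le k\le2k(u_j)$ on $B_j$, inequality (19) gives
$$
\int_{B_j}\frac{|w'|}k\le\frac{1+\rho(u_j)}{N_j}+\frac{8N_j}{u_j}\int_{B_j}|\rho-1| .
$$
The elementary bound $\chi(z)\ge(z-1)^2/(2\max(1,z))$ implies $|z-1|\le2\chi(z)+\sqrt{2\chi(z)}$. By the Cauchy–Schwarz inequality and (16),
$$
V\lesssim\sum_{j\ge0}\Big\{\frac{1+y}{N_j}+N_j2^{-j}y+N_j2^{-j/2}\sqrt y\Big\}\lesssim1+y,
$$
where the series converge because $1<4/3<\sqrt2$.

*Conclusion.* For a universal constant $C$, inequality (18) becomes
$$
1\ge y-\log(4+4y)-C(1+y)/K .
$$
Choosing $K\ge2C$ gives $y\lesssim1$. Each block then contains a point where $\chi(\rho)\lesssim1$, and hence $\rho\asymp1$ on all of $[s,1]$.

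The last two assertions follow from $\lambda/\Lambda(s)\le\rho(s)$ and from $\rho\ge1$ on $(0,s]$. $\square$

## D Proof of Theorem 3

Use the notation of Appendix A with $F=\mathbb F_n$. Let $R_i=|x_i-\theta|$, with mean $\bar R$ and maximum $b$. Let $r_*$ be the largest point of $\operatorname{supp}\nu$, with $r_*=0$ if $\nu=0$. By Fact 2, $r_*$ is either zero or one of the $R_i<b$. Define
$$
t_*=S^*(r_*),\qquad\lambda=\nu([0,b)),\qquad y=\lambda(b-r_*).
$$
The following lemma is proved in Appendix D.1.

**Lemma 4.** *For every $\theta$,*
$$
\frac{\#\{i:R_i<r_*\}}n\le1-t_*\le\frac{r_*}{\bar R},\qquad t_*\lambda\le p(0)\le\frac1{\bar R},\qquad t_*(b-r_*)\tau(y)\le\bar R.\tag{20}
$$
*If $\theta$ is an MLE and $y>0$, then*
$$
2\mathbb F_n(\theta-)-1\le\zeta,\qquad1-2\mathbb F_n(\theta)\le\zeta,\qquad\text{where }\ \zeta=1-t_*+\frac1{e^y-1}.\tag{21}
$$
*In particular, $\theta$ is a sample median if $n\zeta<1$.*

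We will also use that $e^y-1\ge3y$ for $y\ge2$. This gives
$$
\frac1{e^y-1}\le\frac{\tau(y)}2,\qquad\tau(y)\ge\frac2{3y}\qquad(y\ge2).\tag{22}
$$

**Proof of part (A).** Since $1/n<\varepsilon^*$, Theorem 1(A) keeps all MLEs bounded as $|x_n|\to\infty$. Hence
$$
r_*=O(1),\qquad b=|x_n|+O(1),\qquad\bar R=|x_n|/n+O(1).
$$
By (20), $t_*\to1$ and $\tau(y)\le1/n+o(1)$. Because $\tau(2)>1/3$, eventually $y>2$. Now (22) gives $n\zeta\le1/2+o(1)$, and Lemma 4 applies.

**Proof of part (B).** All bounds below are uniform over the MLEs. Let $\Gamma_j$ denote the partial sums of independent standard exponential variables.

*First step: the scale of the residuals.* By Theorem 1(A), the MLEs lie in a fixed compact interval with probability tending to one. Since $E|X_1|=\infty$, it follows that $\bar R\to_p\infty$.

Regular variation gives $\max_i|X_i|\ge n^{1/\alpha-1/5}$ with probability tending to one. For every $0<a<\alpha$, we also have $\sum_i|X_i|\le(\sum_i|X_i|^a)^{1/a}=O_p(n^{1/a})$. Choosing $a$ close to $\alpha$, we obtain
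$$
\bar R/b=o_p(n^{-1/2}).\tag{23}
$$

*Second step: $r_*=O_p(1)$.* Suppose $r_*>0$. The function $-\log S^*$ is convex and vanishes at zero, so $S^*(x)\le t_*^{x/r_*}$ for $x\ge r_*$. By (8),
$$
\frac1n\sum_i(R_i-r_*)_+\le\frac{r_*t_*}{\log(1/t_*)} .
$$
Let $Y_1\ge\dots\ge Y_n$ be the ordered $R_i$, and let $N=\#\{i:R_i\ge r_*\}$. Then $N\ge2$, $Y_N=r_*$, and $t_*\le N/n$ by (8). If $N<n$, keeping the largest $\lfloor N/2\rfloor$ terms of the sum gives
$$
\frac{Y_{\lfloor N/2\rfloor}}{Y_N}\le1+\frac3{\log(n/N)}.\tag{24}
$$

The decreasing order statistics of the $|X_i|$ can be represented as $U(\Gamma_{n+1}/\Gamma_j)$, where $U$ is non-decreasing and regularly varying with index $1/\alpha\ge1$. The ratios $\Gamma_j/\Gamma_{\lfloor j/2\rfloor}$, $j\ge2$, exceed one and converge to two almost surely. Given $\delta>0$, there is thus a $\gamma>1$ such that all these ratios exceed $\gamma$ with probability at least $1-\delta$.

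For large $x$, we have $U(\gamma x)/U(x)\ge\gamma^{1/2}$, and $U(x)\to\infty$. A bounded shift of the data changes each $Y_j$ by a bounded amount. Hence, for every sufficiently small $c>0$, with probability at least $1-\delta-o(1)$,
$$
Y_{\lfloor j/2\rfloor}/Y_j\ge\gamma^{1/4}\qquad\text{for all }2\le j\le cn .
$$
Choose $c$ so that also $1+3/\log(1/c)<\gamma^{1/4}$. Then (24) forces $N>cn$ on this event. This proves $r_*=O_p(1)$.

*Third step: $n\zeta\to_p0$.* By (20) and (23), $t_*\to_p1$ and $\tau(y)=o_p(n^{-1/2})$. By (22), $n/(e^y-1)\to_p0$. It remains to control $W=n(1-t_*)$, which we know to be $o_p(n)$.

By (20), the interval $(\theta-r_*,\theta+r_*)$ contains at most $W$ observations. Put $m=\lceil n/2\rceil$ and $J=\lceil2W\rceil+3$. By (21), with probability tending to one,
$$
2r_*\le X_{(m+J)}-X_{(m-J)} .
$$
The quantile function of $X_1$ is Lipschitz near $1/2$, and $J=o_p(n)$. The exponential representation of uniform order statistics, together with $\sup_j\Gamma_j/j<\infty$, therefore bounds the right side by $O_p(1)J/n$. By (20),
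$$
W\le nr_*/\bar R\le o_p(1)(W+1).
$$
Thus $W\to_p0$, and Lemma 4 completes the proof. $\square$

### D.1 Proofs of Lemma 4 and Proposition 2

*Proof of Lemma 4.* Write $\widehat h=\widehat h_\theta$. Since $\widehat h(u)\ge u\widehat h(1)=up(0)$, we have $1=D_{\widehat h}(\theta)\ge p(0)\bar R$.

The first chain in (20) now follows from (8) and $1-t_*\le r_*p(0)$. The measure $\mu_{\widehat h}$ has mass $\lambda$ and is carried by $[t_*,1]$, so $t_*\lambda\le\widehat h(1)$. This gives the second chain.

Given $Z>r_*$, the variable $(Z-r_*)/(b-r_*)$ has density proportional to $e^{-yx}$ on $[0,1]$. Hence $E(Z-r_*)_+=t_*(b-r_*)\tau(y)$, which is at most $\bar R$ by (7). For $y>0$, the same description gives $\widehat h(0+)=p(b)=t_*\lambda/(e^y-1)$.

By (6), as functions of the center,
$$
D_{\widehat h}-\lambda A_1=\widehat h(0+)\,b(\cdot)-\int(A_1-A_t)\,\mu_{\widehat h}(dt),
$$
and the right side is $\lambda\zeta$-Lipschitz. An MLE $\theta$ minimizes $D_{\widehat h}$ by (9). The left and right derivatives of $A_1$ at $\theta$ are $2\mathbb F_n(\theta-)-1$ and $2\mathbb F_n(\theta)-1$, so (21) follows. Both derivatives are integer multiples of $1/n$, which gives the last assertion. $\square$

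*Proof of Proposition 2.* Apply (20) at $\bar\theta$. As in the proof of Theorem 3(A), $t_*\to1$ and eventually $y>2$. Moreover, $0<\lambda\to0$, and eventually no residual is smaller than $r_*$.

For $i<n$, we therefore have $\psi'(x_i-\bar\theta)=-\lambda\operatorname{sign}(x_i-\bar\theta)$, except possibly at the observation closest to $\bar\theta$. There the difference is at most $\lambda$. Since $p(0)\to0$, truncation eventually retains all these observations. The term for $x_n$, if retained, has absolute value at most $\lambda$.

The numerator in the definition of $\widetilde\theta$ thus has absolute value at least $\lambda$, and the denominator is at most $n\lambda^2$. Hence $|\widetilde\theta-\bar\theta|\ge1/(n\lambda)\to\infty$. $\square$
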